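# On the Limits of Local Algorithms for Edge Sign Prediction in Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The most scalable methods for edge sign prediction are *local*: each node keeps a summary of its past, and an arriving edge is classified from the summaries of its two endpoints, which are then updated. Troll-trust counts, triad counts and node embeddings trained by one pass of gradient descent all work this way. We prove unconditional lower bounds for all such algorithms. They hold with unlimited computation, $n^{1-\varepsilon}$ bits at each of the $n$ nodes, and a shared register of the same size.

When signs are generated by hidden node types with interaction strength $\lambda$, no local algorithm with $S$ bits per node beats coin flipping until the average degree reaches about $\lambda^{-2}\ln(n/S)$. For positive semidefinite interactions, one number per node suffices at degree $\lambda^{-2}\ln n$, so the threshold is sharp for all $S=n^{o(1)}$ that can hold this number. For adversarial labels, we determine the optimal local regret against every rule $M$ that depends on the types of both endpoints. Over a polynomial range of degrees it is $\Theta(\|M\|_{\max}\sqrt{nT\ln n})$ on $T$ edges. For the troll-trust classifiers it is $\Theta(\sqrt{nT\ln^3 n})$.

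## 1 Introduction

A negative link between two users can have two kinds of cause. It may reflect individual traits: one user is hostile to everybody, or the other is widely disliked. It may instead reflect how the two fit together, as when they belong to rival factions. Traits of the first kind show up in the sign counts of a single node. Interactions of the second kind need not show up in any such count.

Le Falher, Cesa-Bianchi, Gentile and Vitale [13] analyzed the first kind. In their troll-trust model, edge $(i,j)$ is positive with probability $(p_i+q_j)/2$, and counts kept at the endpoints approximate the Bayes classifier $\mathrm{sgn}(p_i+q_j-1)$. Their online algorithm likewise places small learners at the nodes and combines them through one shared learner. In their experiments, global methods were usually more accurate than local ones and much slower. This raises a basic question. Could better node summaries close the gap, or does locality itself have a price?

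We answer this question for algorithms that make one pass over the edges. The summaries and their update rules are arbitrary. The difficulty is that two standard lower bound arguments both fail. The total memory may far exceed the size of the data, so nothing has to be forgotten. Also, once the degree is a large multiple of $\ln n$, information has had time to travel between almost any two nodes, along many routes.

Our main result (Theorem 1) shows that a local algorithm cannot exploit these routes. What a node knows about its own type grows no faster than it would on a tree, starting from an amount of order $S/n$. This gives a threshold on the degree, and a linear update rule attains it with the exact constant (Theorem 2). Below the threshold, the troll-trust classifier is asymptotically unbeatable by local algorithms, even when most labels are produced by interactions (Corollary 1).

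We then turn to adversarial labels. Theorem 1 yields a regret lower bound for every rule based on node types (Theorem 3), and we give a local algorithm that matches it up to a constant factor (Theorem 4). Thus the max-norm of a rule determines its optimal local regret.

### 1.1 Related work

Hazan, Kale and Shalev-Shwartz [7] obtain regret $O(\gamma\sqrt{nT\ln n})$ against matrices of max-norm $\gamma$, and $O(\sqrt{nT\ln^3 n})$ against rankings; see also [8]. Their algorithm updates a global matrix in every round. Christiano [6] removes the logarithm for two factions, again with a global algorithm. Our results show that the rates of [7], logarithms included, are optimal for local algorithms.

Lower bounds based on locality usually need the region that can influence a node to be tree-like [11], or a bounded number of iterations [5]. In a random stream of average degree $d$, that region has about $e^d$ nodes. Tree arguments therefore stop near $d=\frac12\ln n$, however weak the signal is. Bounded memory has been studied on trees [9]. Streaming lower bounds for cuts [12] concern a total memory of order at most $n$, whereas we allow $n^{2-\varepsilon}$. For general polynomial-time algorithms, barriers governed by $\lambda^2d$ remain conjectural, with rigorous support from low-degree polynomials [18]. We know of no earlier lower bound for arbitrary local algorithms in the range $\ln n\ll d<\lambda^{-2}\ln n$.

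## 2 Notation and Preliminaries

Let $V$ be a set of $n\ge3$ nodes. In round $t=1,\dots,T$, a directed edge $(i_t,j_t)$ with $i_t\ne j_t$ arrives. The learner predicts $\hat y_t\in\{-1,+1\}$ and then sees the label $y_t$. The average degree is $d=2T/n$. We set $\mathrm{sgn}(0)=+1$, and write $\mathrm{clip}$ for the projection onto $[-1,1]$.

An **$S$-local algorithm** has $S\ge1$ bits of memory at each node and a shared register of $S$ bits. In round $t$ it may read and rewrite only the register and the memories of $i_t$ and $j_t$. Its prediction is an arbitrary function of these three contents, of $(t,i_t,j_t)$, and of an unlimited shared random string. Its updates may also depend on $y_t$. It may know $n$, $T$ and the model generating the data, but it is not given the graph in advance.

This class contains the online algorithm of [13]. It contains predictors based on degree or triad counts, since a node can store its signed adjacency list. It also contains one-pass matrix factorization and recurrent node embeddings, with shared weights held in the register.

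The **max-norm** $\|U\|_{\max}$ is the least $\gamma$ such that $U_{ij}=\gamma\langle u_i,v_j\rangle$ for some unit vectors $u_i,v_j$. A sign matrix has max-norm at least $1$. We use the following dual formula [14], where $\alpha,\beta$ range over probability vectors and $\|\cdot\|_{\rm tr}$ is the sum of singular values:

$$\|U\|_{\max}=\max_{\alpha,\beta}\Big\|\big[\sqrt{\alpha_a}\,U_{ab}\sqrt{\beta_b}\,\big]_{a,b}\Big\|_{\rm tr}.\tag{1}$$

In the **batch setting**, edges are drawn uniformly, with or without replacement, and labeled by the model of Section 3. The probability of a mistake in round $t$ is then the test error after one pass over $t-1$ training edges.

In the **online setting**, an adversary fixes $T$ distinct labeled edges and their order, without seeing the random string. The regret against a class $\mathcal U$ of sign matrices is the expected number of mistakes minus the number of mistakes of the best $U\in\mathcal U$. We write $R_S(\mathcal U,T)$ for the smallest worst-case regret of an $S$-local algorithm.

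## 3 Generative Model with Hidden Types

Each node $u$ independently receives a type $x_u\in\{1,\dots,k\}$ from a distribution $\mu$ of full support. The edges are drawn independently of the types. Given types and edges, the labels are independent, with

$$\mathbb P(y_t=+1)=\frac{1+W(x_{i_t},x_{j_t})}{2}.$$

Here $W$ is a nonzero matrix with entries in $[-1,1]$, and it is *centered*:

$$\sum_x\mu(x)W(x,x')=\sum_x\mu(x)W(x',x)=0\quad\text{for all }x'.$$

Every matrix is the sum of a centered matrix and an additive one, of the form $a(x)+b(x')$. The troll-trust model is the additive case, so the present model isolates what it leaves out.

Let $\kappa=1/\min_x\mu(x)$. The **interaction strength** $\lambda\in(0,1]$ is the largest singular value of $\big[\sqrt{\mu(x)}\,W(x,x')\sqrt{\mu(x')}\big]$. For two equally likely factions $x=\pm1$, the matrix $W(x,x')=\lambda xx'$ has strength $\lambda$.

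## 4 Local Algorithms in the Batch Setting

The following is our main result. All proofs are in the appendices.

**Theorem 1.** *There is an absolute constant $C$ such that, in the model of Section 3 with $d\ge1$, every $S$-local algorithm satisfies, for all $t\le T$,*

$$\mathbb P(\hat y_t\ne y_t)\ \ge\ \frac12-(\kappa\,d\ln n)^C\sqrt{\frac Sn\,e^{\lambda^2d}}\,.\tag{2}$$

For a fixed model and $S\le n^{1-\varepsilon}$, the error is thus at least $\frac12-o(1)$ whenever $\lambda^2d\le(1-\varepsilon)\ln(n/S)$. For comparison, a global spectral method finds two factions as soon as $\lambda^2d>1$ [17].

The gap is present even without noise. Fix $r$, let types be uniform in $\{\pm1\}\times\{0,1\}^r$, and let $W((s,x),(s',x'))=ss'(-1)^{x\cdot x'}$. The Halving algorithm makes at most $(r+1)n$ mistakes in total. Since $\lambda^2=2^{-r}$, local algorithms err on nearly half the edges until the degree is about $2^r\ln(n/S)$.

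The proof uses *tests*, which try to guess a node's type from its memory. If a test succeeds after an update, then one of a limited number of derived tests already succeeded before it, at a level smaller by a factor of about $1+\lambda^2$. A derived test is specified by the memories of a few other nodes. We never ask how those memories arose, and take a union bound over their possible contents. This is why cycles in the history do no harm, and it is the source of the factor $S/n$.

The next result shows that the exponent in (2) is exact. Let $t^*=\lceil n\ln n/(2\lambda^2)\rceil$, and consider the following algorithm.

1. Give each node $u$ an independent uniform sign $w_u$.
2. In each round $t\le t^*$, with edge $(i,j)$ and label $y$, replace $(w_i,w_j)$ by $(w_i+\lambda yw_j,\ w_j+\lambda yw_i)$. Round both numbers, independently and without bias, to adjacent multiples of $1/n$.
3. In later rounds, predict a random sign with mean $g_ig_j$, where $g_u=\mathrm{clip}\big(w_u/(b\sqrt n)\big)$.

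**Theorem 2.** *Fix $\mu$ and a symmetric positive semidefinite $W$, and draw edges with replacement. There are constants $b,c>0$ such that, for large $n$, this algorithm can be run with $O(\ln n)$ bits per node and no register, and $\mathbb P(\hat y_t\ne y_t)\le\frac12-c$ for all $t>t^*$.*

For these models the threshold is therefore $d=(1+o(1))\lambda^{-2}\ln n$. No update rule with $n^{o(1)}$ bits per node lowers it by a constant factor.

Theorem 1 also limits what can be gained over troll-trust features.

**Corollary 1.** *Fix any $p,q\in[0,1]^V$ and $\omega\in[0,1]$. Let each label come independently from the model of Section 3 with probability $\omega$, and from the troll-trust model otherwise. Then no $S$-local algorithm has an error smaller than that of $\mathrm{sgn}(p_i+q_j-1)$ by more than the last term of (2).*

**Further related work.** The update in Theorem 2 is a form of Oja's rule [16]. Pairwise linear updates were used for community detection in [2, 15], and [3] analyzes the logarithmic delay of online gradient descent in related problems. What is new here is that no other local rule avoids this delay. The growth factor in our proof is the analogue of the Kesten–Stigum rate for faint signals on trees [10].

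## 5 Local Algorithms in the Online Setting

For a $k\times k$ sign matrix $M$, let $\mathcal U_M$ contain all matrices $U_{ij}=M(a_i,b_j)$ with $a,b\in\{1,\dots,k\}^V$. Call $M$ **two-sided** if it depends on both of its arguments. If it does not, the online algorithm of [13] already has regret $O(\sqrt{nT}+n)$ against $\mathcal U_M$. The next theorem covers every other rule.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon\in(0,1)$, let $n$ be large enough in terms of $\varepsilon$, and let $S\le n^{1-\varepsilon}$. For every two-sided $k\times k$ sign matrix $M$ and every $T$ with $k^2\ln n\le T/n\le n^{c_0\varepsilon}$,*

$$R_S(\mathcal U_M,T)\ \ge\ \frac{\sqrt\varepsilon}{128}\,\|M\|_{\max}\sqrt{nT\ln n}\,.$$

Every member of $\mathcal U_M$ has max-norm at most $\|M\|_{\max}$. Hence the following upper bound matches Theorem 3 once $S$ exceeds a fixed polynomial in the degree.

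**Theorem 4.** *For $\gamma\ge1$ and $T\le n^2$, there is a local algorithm with $O(\lceil T/n\rceil^5)$ bits per node and no register whose regret against all sign matrices of max-norm at most $\gamma$ is at most $10\gamma\sqrt{nT\ln n}$.*

Without locality, exponential weights over $\mathcal U_M$ has regret $O(\sqrt{nT\ln k})$. For a Hadamard matrix, $\|M\|_{\max}=\sqrt k$, so locality replaces $\ln k$ by $k\ln n$.

Now let $\mathcal U_{\rm tt}$ be the class of all troll-trust classifiers $\mathrm{sgn}(p_i+q_j-1)$. It has at most $(2n)^{2n}$ members, so an unrestricted learner has regret $O(\sqrt{nT\ln n})$.

**Corollary 2.** *Fix $\varepsilon\in(0,1)$ and $0<a\le c_0\varepsilon$. If $T=\lfloor n^{1+a}\rfloor$ and $n^{6a}\le S\le n^{1-\varepsilon}$, then*

$$R_S(\mathcal U_{\rm tt},T)=\Theta\big(\sqrt{nT\ln^3n}\big),$$

*with constants depending only on $a$ and $\varepsilon$.*

The proof of Theorem 4 replaces the matrix exponential of [7] by an ordered product of local updates, and compares the two by complex interpolation. That idea underlies the multivariate Golden–Thompson inequality [19]. Ordered products were recently shown to have small regret in online PCA [20]. We also use random sketches as in [1], and independent sketches for successive decisions as in [4].

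## 6 Conclusions and Open Problems

We have found the price of locality in edge sign prediction. With random labels it is a degree threshold set by the interaction strength. With adversarial labels it is a regret rate set by the max-norm.

The lower bounds concern one pass over a graph that is not known in advance, so they do not apply to Label Propagation or to training for several epochs. We match the constant in Theorem 1 only for positive semidefinite $W$ and $S=n^{o(1)}$. We do not know whether $\lambda^{-2}\ln(n/S)$ is attainable in general. The optimal regret for $T/n<k^2\ln n$ is also open, as is Theorem 4 against an adaptive adversary. Finally, the algorithm of Theorem 4 serves to show tightness, and we have not evaluated it experimentally.

## A Proofs from Section 4

### A.1 Proof of Theorem 1

Fix the random string, so that the algorithm is deterministic. The *state* $z_u$ of a node is its name together with its memory. The state of the register is its content together with the round number. Predictions and updates are then fixed functions of states and labels. We extend them arbitrarily to inputs that cannot occur, such as self-loops. The number of register states and the number of pairs (node state, type) are both at most $Q=knT2^S$. A *configuration* lists all types and states.

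Let $H$ be the space of real functions on types with $\mu$-mean zero, with the $L^2(\mu)$ inner product. Note that $|g(x)|\le\sqrt\kappa\,\|g\|$ for $g\in H$. A *test* is a map $f$ from node states to $H$, and we write $f(z,x)$ for $f(z)(x)$. Its *score* in a configuration is

$$\mathrm{sc}(f)=\mathbb E_u\big[2f(z_u,x_u)-\|f(z_u)\|^2\big],$$

where $\mathbb E_u$ averages over nodes.

Let $[f]$ be obtained by projecting each $f(z)$ onto the ball of radius $\sqrt\kappa$, and call $f$ *bounded* if $f=[f]$. The function $\delta_x=\mathbf 1_x/\mu(x)-1$ lies in this ball, and

$$2g(x)-\|g\|^2=\|\delta_x\|^2-\|g-\delta_x\|^2\qquad(g\in H).$$

Hence $\mathrm{sc}(f)\le\mathrm{sc}([f])\le\kappa$. Consequently, for every test $g$ and $s>0$,

$$\mathrm{sc}([sg])\le\rho\quad\Longrightarrow\quad 2\,\mathbb E_u\,g(z_u,x_u)\le\frac\rho s+s\,\mathbb E_u\|g(z_u)\|^2.\tag{3}$$

**Lemma 1.** *Let $0<\theta\le\frac18$, $m=\lceil18\kappa/\theta^2\rceil$ and $\Lambda=9\kappa^2m/\theta$. For every bounded test $f$ there is a set $\partial f$ of at most $11Q^{m+1}$ bounded tests, containing $f/2$, with the following property. Take any configuration and any $\rho\ge0$ such that all tests in $\partial f$ have score at most $\rho$. Draw independent uniform nodes $u,v$, label $(u,v)$ according to the model, and let $z_u^+$ be the updated state of $u$. Then*

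$$\mathbb E\big[2f(z_u^+,x_u)-(1-\theta)\|f(z_u^+)\|^2\big]\le(1+\lambda^2+7\theta)\rho+\Lambda\rho^2.\tag{4}$$

*The same holds if the edge is $(v,u)$.*

*Proof.* We treat the edge $(u,v)$. For the other direction, transpose $W$. The set $\partial f$ will contain every test $[sg]$ to which we apply (3), in any configuration. We count these at the end.

Fix the register state. Since $y$ is a sign, we can write

$$f(z_u^+)=a(z_u,z_v)+y\,b(z_u,z_v),\qquad a,b\in H,\quad\|a\|^2+\|b\|^2\le\kappa.$$

Suppressing the two states from the notation, define

$$c(x')=\sum_x\mu(x)b(x)W(x,x'),$$

$$K(x,x')=b(x)W(x,x')-c(x')-(1-\theta)\langle a,b\rangle W(x,x').$$

Because $W$ is centered, $c\in H$ and $K$ has mean zero in each type separately. Moreover $\|c\|\le\lambda\|b\|$ and $|K|\le3\sqrt\kappa\,\|b\|$. Averaging over $y$, whose mean is $W(x_u,x_v)$, the left side of (4) becomes

$$\mathbb E_{u,v}\Big[2a(x_u)+2c(x_v)+2K(x_u,x_v)-(1-\theta)\big(\|a\|^2+\|b\|^2\big)\Big].\tag{5}$$

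*The linear terms.* For each $v$, apply (3) to the test $a(\cdot,z_v)$ with $s=1-2\theta$. For each $u$, apply it to $c(z_u,\cdot)$ with $s=(1-2\theta)/\lambda^2$. This gives

$$\mathbb E_{u,v}\big[2a(x_u)+2c(x_v)\big]\le\frac{1+\lambda^2}{1-2\theta}\,\rho+(1-2\theta)\,\mathbb E_{u,v}\big[\|a\|^2+\|b\|^2\big].\tag{6}$$

*The remaining term.* For a state $z'$ and a type $x'$, put

$$h(z',x')=\mathbb E_u\,K(z_u,z';x_u,x'),\qquad B(z')=9\kappa\,\mathbb E_u\|b(z_u,z')\|^2\le9\kappa^2.$$

The two maps $z\mapsto\pm K(z,z';\cdot,x')$ are tests. By (3) with $s=(9\kappa^2m)^{-1/2}$, we have $2|h(z',x')|\le\rho/s+sB(z')$. Therefore

$$h(z',x')^2\le9\kappa^2m\rho^2+B(z')/m.$$

The function $h$ is itself a test, but it depends on the whole configuration. We shorten its description by Maurey's sampling argument. Draw independent uniform nodes $u_1,\dots,u_m$ and let

$$\tilde h(z',x')=\frac1m\sum_{l=1}^mK(z_{u_l},z';x_{u_l},x').$$

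This random test has mean $h$, and

$$\mathbb E\,\tilde h(z',x')^2\le h(z',x')^2+B(z')/m\le9\kappa^2m\rho^2+2B(z')/m.$$

Apply (3) to each realization of $\tilde h$ with $s=1/\theta$, and average. Since $18\kappa/m\le\theta^2$,

$$2\,\mathbb E_{u,v}K(x_u,x_v)=2\,\mathbb E_v\,h(z_v,x_v)\le\theta\rho+\Lambda\rho^2+\theta\,\mathbb E_{u,v}\|b\|^2.\tag{7}$$

Substituting (6) and (7) into (5) proves (4), because $\frac{1+\lambda^2}{1-2\theta}+\theta\le1+\lambda^2+7\theta$.

We used five kinds of test, built from $a$, $c$, $K$, $-K$ and $\tilde h$, for each of two directions. Each test is determined by its kind, its direction, a register state, and at most $m$ pairs (state, type). Together with $f/2$, there are at most $11Q^{m+1}$ of them. ∎

**Parameters.** Take $\theta=1/(8d)$ in Lemma 1, and set

$$\alpha=\frac{\theta}{36\kappa},\qquad G=8+4\Lambda\kappa,\qquad D=\lceil\log_2(\kappa n)+2Gd\rceil,$$

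$$L=\ln\!\big(2nT^2Q^2(12Q^{m+1})^D\big),\qquad\delta=\frac{L/\alpha+32\kappa d}{n}.$$

For $0\le\ell\le D$, define the barriers $\beta_\ell(t)=\xi_t+2^\ell\nu_t$, where

$$\xi_t=\frac\delta\theta\Big(1+\frac{2(\lambda^2+14\theta)}n\Big)^t,\qquad\nu_t=\kappa2^{-D}\Big(1+\frac{2G}n\Big)^t.$$

The numbers $m,\Lambda,G,D$ and $L/S$ are all at most $(\kappa d\ln n)^{O(1)}$, and $\nu_T\le1/n$. Hence

$$\beta_0(T)\le(\kappa d\ln n)^{O(1)}\,\frac Sn\,e^{\lambda^2d}.\tag{8}$$

We may assume $\Lambda\xi_T\le\theta$. Otherwise (8) shows that the right side of (2) is negative for a large enough $C$.

**A fixed family of tests.** Let $P(z,z',r)$ be the prediction made from endpoint states $z,z'$ and register state $r$. Let $\mathcal F_0$ consist of the tests

$$\Big[z\mapsto\sqrt{\beta_0(T)}\;P(z,z',r)\,W(\cdot,x')\Big]$$

for all $z',x',r$. Let $\mathcal F_{\ell+1}=\mathcal F_\ell\cup\bigcup_{f\in\mathcal F_\ell}\partial f$. These families do not depend on the data, and $|\mathcal F_D|\le Q^2(12Q^{m+1})^D$.

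**Concentration.** Write $\mathrm{sc}_t$ for the score after round $t$. For a bounded test $f$, let

$$\Delta_t=n\big(\mathrm{sc}_t(f)-\mathrm{sc}_{t-1}(f)\big),\qquad\Gamma_t=\mathbb E_{t-1}\big[\Delta_t+\alpha\Delta_t^2\big],$$

where $\mathbb E_{t-1}$ conditions on all types and on the first $t-1$ rounds. A node in state $z$ contributes at most $3\sqrt\kappa\,\|f(z)\|\le3\kappa$ in absolute value to $n\,\mathrm{sc}(f)$. So $|\Delta_t|\le12\kappa$.

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E_{t-1}e^{\alpha\Delta_t}\le e^{\alpha\Gamma_t}$. At time $0$ the states are deterministic, so the node contributions are independent with means $-\|f(z_u)\|^2$. The same inequality then gives $\mathbb E\,e^{\alpha n\,\mathrm{sc}_0(f)}\le1$.

By Markov's inequality and a union bound, the following holds with probability at least $1-1/n$. For all $f\in\mathcal F_D$ and all intervals $I$ of rounds,

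$$\mathrm{sc}_0(f)\le\delta\qquad\text{and}\qquad\sum_{t\in I}(\Delta_t-\Gamma_t)\le L/\alpha.\tag{9}$$

**Drift.** The increment $\Delta_t$ is a signed sum of four contributions. By Cauchy–Schwarz, $\alpha\Delta_t^2$ is at most $\theta$ times the sum of the four corresponding values of $\|f\|^2$. Thus

$$\Delta_t+\alpha\Delta_t^2\le\sum_{u\in\{i_t,j_t\}}\Big(2f(z_u^+,x_u)-(1-\theta)\|f(z_u^+)\|^2-2f(z_u,x_u)+(1+\theta)\|f(z_u)\|^2\Big).$$

The right side is at most $16\kappa$ in absolute value. The conditional law of $(i_t,j_t)$ is within total variation $(n+T)/n^2\le2d/n$ of that of two independent uniform nodes.

Suppose that at time $t-1$ all tests in $\partial f$ have score at most $\rho$, and that $\mathrm{sc}_{t-1}(f)\ge0$. Then

$$\mathbb E_u\|f(z_u)\|^2=4\,\mathrm{sc}_{t-1}(f/2)-2\,\mathrm{sc}_{t-1}(f)\le4\rho.$$

Applying Lemma 1 to both endpoints, we obtain

$$\tfrac12\Gamma_t\le(1+\lambda^2+11\theta)\rho+\Lambda\rho^2-\mathrm{sc}_{t-1}(f)+\delta.\tag{10}$$

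**The scores stay below the barriers.** Assume (9). We prove by induction on $\tau\le T$ that

$$\mathrm{sc}_\tau(f)\le\beta_\ell(\tau)\quad\text{for all }\ell\le D\text{ and }f\in\mathcal F_\ell.\tag{11}$$

This is automatic for $\ell=D$, since $\beta_D\ge\kappa$. Let $\ell<D$ and $f\in\mathcal F_\ell$. Let $t_0\le\tau$ be the last time with $\mathrm{sc}_{t_0}(f)\le\beta_\ell(t_0)-\delta$. Time $0$ qualifies by (9). If $t_0=\tau$, we are done.

Otherwise consider $t_0+2\le t\le\tau$, and write $\xi=\xi_{t-1}$ and $\nu=\nu_{t-1}$. By the choice of $t_0$,

$$\mathrm{sc}_{t-1}(f)>\xi+2^\ell\nu-\delta\ge0.$$

By induction, (10) applies with $\rho=\min\{\kappa,\ \xi+2^{\ell+1}\nu\}$. Since $\xi\le\kappa$, we have $\rho^2\le\xi^2+4\kappa2^\ell\nu$. Using $\Lambda\xi\le\theta$ and $\delta\le\theta\xi$, inequality (10) yields

$$\tfrac12\Gamma_t\le(\lambda^2+14\theta)\,\xi+G\,2^\ell\nu=\tfrac n2\big(\beta_\ell(t)-\beta_\ell(t-1)\big).$$

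Sum over these rounds, use (9), and bound round $t_0+1$ by $|\Delta_{t_0+1}|\le12\kappa$:

$$\mathrm{sc}_\tau(f)\le\beta_\ell(t_0)-\delta+\frac{12\kappa+L/\alpha}{n}+\beta_\ell(\tau)-\beta_\ell(t_0+1)\le\beta_\ell(\tau).$$

This proves (11).

**Conclusion.** With probability at least $1-1/n$, all tests in $\mathcal F_0$ have score at most $\beta_0(T)$ at time $t-1$. In that case, apply (3) with $s=\sqrt{\beta_0(T)}$. Since $\|W(\cdot,x')\|\le1$,

$$\mathbb E_{u,v}\big[P(z_u,z_v,r)\,W(x_u,x_v)\big]\le\sqrt{\beta_0(T)}.$$

Adding the total variation error and the failure probability gives

$$\mathbb E[y_t\hat y_t]\le\sqrt{\beta_0(T)}+\frac{4d+1}n.$$

Since $\mathbb P(\hat y_t\ne y_t)=(1-\mathbb E[y_t\hat y_t])/2$, the theorem follows from (8). ∎

### A.2 Proof of Theorem 2

Constants in this proof depend on $\mu$ and $W$. Let $A_{uv}=W(x_u,x_v)/(n-1)$ for $u\ne v$, and $A_{uu}=0$. Then $A$ is a positive semidefinite matrix of rank at most $k$, minus a diagonal matrix with entries in $[0,\frac1{n-1}]$. So $A\succeq-\frac1{n-1}I$, and the projector $\Pi$ onto its positive eigenspace has rank at most $k$.

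By concentration of the type frequencies, the top eigenvalue $\lambda_n$ of $A$ satisfies $|\lambda_n-\lambda|\le n^{-1/3}$ with probability $1-o(1)$. Condition on such types. Let $\phi$ be a unit top eigenvector. The equation $A\phi=\lambda_n\phi$ gives $\|\phi\|_\infty=O(n^{-1/2})$.

Let $w(t)$ be the vector after round $t\le t^*$. Then $\mathbb E_{t-1}w(t)=(I+2\lambda A/n)\,w(t-1)$. Put $\sigma=\mathrm{sgn}\langle\phi,w(0)\rangle$. By Khintchine's inequality,

$$\mathbb E\,\sigma\langle\phi,w(t^*)\rangle=(1+2\lambda\lambda_n/n)^{t^*}\,\mathbb E|\langle\phi,w(0)\rangle|\ge c_1n.\tag{12}$$

Next, let $s_t=\mathbb E\|w(t)\|^2$ and $r_t=\mathbb E\|\Pi w(t)\|^2$, so that $s_0=n$ and $r_0\le k$. Expand the squares, using $w^\top Aw\le\lambda_n\|\Pi w\|^2$ and $\sum_u\Pi_{uu}\le k$:

$$s_t\le\Big(1+\frac{2\lambda^2}n\Big)s_{t-1}+\frac4n\,r_{t-1}+\frac1{n^2},\qquad r_t\le\Big(1+\frac{4\lambda\lambda_n}n\Big)r_{t-1}+\frac{8k}{n^2}\,s_{t-1}+\frac1{n^2}.$$

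The terms $1/n^2$ account for rounding. Hence $\psi_t=r_t+8ks_t/(\lambda^2n)$ satisfies $\psi_0=O(1)$ and

$$\psi_t\le\Big(1+\frac{4\lambda^2+O(n^{-1/3})}n\Big)\psi_{t-1}+O(n^{-2}).$$

It follows that $r_t=O(e^{4\lambda^2t/n})$. The first recursion then gives

$$s_t=O\big(ne^{2\lambda^2t/n}+e^{4\lambda^2t/n}\big)=O(n^2)\qquad(t\le t^*).$$

Since $|x-\mathrm{clip}(x)|\le x^2$, this bound and (12) imply

$$\mathbb E\,\sigma\langle\phi,g\rangle\ge\frac{c_1n}{b\sqrt n}-\|\phi\|_\infty\frac{s_{t^*}}{b^2n}\ge\sqrt n\Big(\frac{c_1}b-\frac{c_2}{b^2}\Big).$$

Choose $b=2c_2/c_1$. By Jensen's inequality, $\mathbb E\langle\phi,g\rangle^2=\Omega(n)$. For $t>t^*$,

$$\mathbb E[y_t\hat y_t]=\frac1n\,\mathbb E\,g^\top Ag\ge\frac{\lambda_n}n\,\mathbb E\langle\phi,g\rangle^2-\frac1{n-1}=\Omega(1).$$

Finally, the probability that some $|w_u(t)|$ exceeds $n^3$ is at most $\sum_ts_t/n^6=o(1)$. Truncating at $n^3$ therefore changes the error by $o(1)$, and leaves $O(\ln n)$ bits per node. ∎

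### A.3 Proof of Corollary 1

An $S$-local algorithm for the mixture yields one for the model of Section 3. On receiving a label $y'_t$, keep it with probability $\omega$, and otherwise replace it by a troll-trust label drawn using the random string. The predictions are unchanged, so Theorem 1 bounds $\mathbb E[y'_t\hat y_t]$. For the mixed label $y_t$,

$$\mathbb E[y_t\hat y_t]\le(1-\omega)\,\mathbb E|p_{i_t}+q_{j_t}-1|+\omega\,\mathbb E[y_t'\hat y_t].$$

Since $W$ is centered, the first term is exactly the correlation of $y_t$ with $\mathrm{sgn}(p_{i_t}+q_{j_t}-1)$. ∎

## B Proofs from Section 5

### B.1 Proof of Theorem 3

Let $\gamma=\|M\|_{\max}$. For probability vectors $\alpha,\beta$, define

$$B=\big[\sqrt{\alpha_a}M_{ab}\sqrt{\beta_b}\big],\qquad B_0=\big(I-\sqrt\alpha\sqrt\alpha^{\top}\big)\,B\,\big(I-\sqrt\beta\sqrt\beta^{\top}\big).$$

We first find $\alpha,\beta$ whose nonzero entries are at least $1/(2k)$ and for which $\|B_0\|_{\rm tr}\ge\gamma/16$.

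Suppose $\gamma\ge8$. Average each maximizer in (1) with the uniform distribution. The original weighted matrix is obtained from the new $B$ by multiplying on each side by a diagonal matrix of norm at most $\sqrt2$. So $\|B\|_{\rm tr}\ge\gamma/2$. Also $B-B_0$ is a sum of two matrices of rank at most one, each of norm at most $\|B\|_F=1$. Hence $\|B_0\|_{\rm tr}\ge\gamma/2-2\ge\gamma/4$.

Suppose $\gamma<8$. An additive matrix that depends on both arguments takes at least three values, so $M$ is not additive. Thus some $2\times2$ submatrix has $|M_{ab}-M_{ab'}-M_{a'b}+M_{a'b'}|\ge2$. Uniform distributions on its rows and columns give $\|B_0\|_{\rm tr}\ge\frac12\ge\gamma/16$.

Let $O$ be obtained from $B_0$ by replacing every nonzero singular value by $1$. Then $O\sqrt\beta=0$, $O^\top\sqrt\alpha=0$, and $\langle O,B\rangle=\|B_0\|_{\rm tr}$. Give each node a type $(a,b)$ drawn from $\alpha\otimes\beta$, and set

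$$\lambda=\frac12\sqrt{\frac{\varepsilon n\ln n}T},\qquad W\big((a,b),(a',b')\big)=\frac{\lambda\,O_{ab'}}{\sqrt{\alpha_a\beta_{b'}}}.$$

This matrix is centered and has strength $\lambda$. We have $|W|\le2k\lambda\le1$ and $\kappa\le4k^2$. Draw $T$ edges without replacement and label them by this model.

The comparator $M(a_i,b_j)$ has correlation $\lambda\langle O,B\rangle$ with each label. Its error probability is thus at most $\frac12-\lambda\gamma/32$.

On the other hand, $\lambda^2d=\frac\varepsilon2\ln n$ and $\kappa d\ln n\le8n^{2c_0\varepsilon}$. By Theorem 1, the learner's error in each round is at least $\frac12-(8n^{2c_0\varepsilon})^Cn^{-\varepsilon/4}$. For $c_0=1/(16C+4)$ and large $n$, this is at least $\frac12-\lambda/64$.

The regret averaged over sequences is therefore at least $T\lambda\gamma/64$, which is the claimed bound. Some fixed sequence attains the average. ∎

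### B.2 Proof of Theorem 4

Let $\eta=\sqrt{n\ln n/T}$. If $\eta>\frac14$, the claimed bound exceeds $T$, so assume $\eta\le\frac14$. Put $N=\lceil T/n\rceil$ and $r=\lceil32/\eta^2\rceil=O(N)$.

We work with vectors of real Laurent polynomials $f=\sum_af_a\zeta^a$, with inner product $\langle f,g\rangle=\sum_ae^{\eta a}f_a\cdot g_a$. For a symmetric matrix $J$ with integer eigenvalues $a$ and eigenprojectors $\Pi_a$, let $\zeta^J=\sum_a\zeta^a\Pi_a$.

**The algorithm.** As in [13], split each node into an outgoing and an incoming copy. Each copy has slots $1,\dots,N$, and each slot holds a *token*. A token carries $N$ *sketches*, each a vector of $r$ Laurent polynomials. In a new token, all these polynomials are independent uniform signs. Initially all tokens are new.

When $(i,j)$ arrives, the tokens in slot $\ell$ of $i_{\rm out}$ and $j_{\rm in}$ form a *gate* of level $\ell$, for each $\ell\le N$. The algorithm then performs the following steps.

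1. At each gate of level $\ell$, let $f,g$ be the $\ell$-th sketches of its two tokens. Compute
$$\tilde m=\frac{\|f\|^2+\|g\|^2}{2r},\qquad\tilde c=\frac{\langle f,g\rangle}r,\qquad h=\mathrm{clip}(\gamma\tilde c).$$
2. Predict a random sign whose mean is the average of the $N$ values $h$. Receive $y$.
3. Call a gate *hot* if $\tilde m>4$. Otherwise call it *idle* if $y\gamma\tilde c\ge1$, and *active* if not. In these three cases set, respectively,
$$J=-I,\qquad J=0,\qquad J=\begin{pmatrix}0&y\\y&0\end{pmatrix}.$$
Multiply each pair of corresponding polynomials of the two tokens by $\zeta^J$.
4. In both copies, discard the token in slot $N$, move the others up one slot, and put a new token in slot $1$.

A token passes through at most $N$ gates. Its polynomials therefore have exponents in $[-N,N]$, and their coefficients are multiples of $2^{-N}$ of magnitude at most $2^N$. A node stores $O(N^3r)$ coefficients, hence $O(N^5)$ bits.

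**The ordered product.** There are $D=2nN+2T\le4nN$ tokens in all, and which tokens meet depends only on the edge sequence. Extend each $J$ by zeros to a $D\times D$ matrix. Let $F(\zeta)$ be the product of all matrices $\zeta^J$, with later gates on the left. Let $\Phi$ be the sum of the squared norms of the rows of $F$. We claim that

$$\lambda_{\max}\Big(\sum_{\rm gates}J\Big)\le\frac1\eta\ln\big((2N+1)\Phi\big).\tag{13}$$

Take a real unit vector $x$ and let $\varphi(\zeta)=x^\top F(\zeta)x$. On $|\zeta|=1$ every factor is unitary, so $|\varphi|\le1$. On $|\zeta|=e^{\eta/2}$, Cauchy–Schwarz over the $2N+1$ coefficients gives $|\varphi|^2\le(2N+1)\Phi$.

Let $p$ be the right side of (13). Hadamard's three-circles theorem gives $|\varphi(s)|\le s^p$ for $1\le s\le e^{\eta/2}$. Since $\varphi(1)=1$, we get $\varphi'(1)\le p$. As $\varphi'(1)=x^\top(\sum J)x$, this proves (13).

Write the comparator as $U_{ij}=\gamma\langle u_i,v_j\rangle$, and assign to each token the unit vector of its copy. At a gate, let $q$ be half the inner product of $J$ with the Gram matrix of these vectors. Thus $q$ equals $-1$, $0$ or $yU_{ij}/\gamma$ at a hot, idle or active gate.

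The Gram matrix is positive semidefinite with trace $D$. Combine (13) with $\ln\Phi\le\ln x_0+\Phi/x_0-1$ at $x_0=D\sinh(\eta)/\eta\le2D$. This gives

$$\sum_{\rm gates}q\le\frac D{2\eta}\ln(6ND)+\frac{\Phi-D}{2\sinh\eta}.\tag{14}$$

**One gate.** Let $a,b$ be the rows of the partial product that belong to the two tokens entering a gate of level $\ell$. Put $m=(\|a\|^2+\|b\|^2)/2$ and $c=\langle a,b\rangle$.

Let $\Delta$ be the change this gate makes to the sum of squared row norms, so that $\sum\Delta=\Phi-D$. Multiplication by $\zeta$ scales a squared norm by $e^\eta$. Hence at a hot, idle or active gate, $\Delta/(2\sinh\eta)$ equals, respectively,

$$m\tanh(\eta/2)-m,\qquad0,\qquad m\tanh(\eta/2)+yc.$$

Also $y(U_{ij}-h)/\gamma$ is at most $2$, $0$ or $q-y\tilde c$ in the three cases. At a hot gate, $3-\tilde m\le-\tilde m/4$. So in every case

$$\frac{y(U_{ij}-h)}\gamma-q+\frac\Delta{2\sinh\eta}\le\frac{\eta m}2+|\tilde c-c|+|\tilde m-m|-\frac{\tilde m}4\,\mathbb I\{\tilde m>4\}.\tag{15}$$

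Let $E^\ell$ be the $D\times r$ matrix of initial signs of all $\ell$-th sketches. Then $f=aE^\ell$ and $g=bE^\ell$. Tokens meet only at equal levels, so $a$ and $b$ depend only on gates of levels below $\ell$. By induction on $\ell$, they are functions of $E^1,\dots,E^{\ell-1}$, and hence independent of $E^\ell$.

Condition on $a,b$. Each of $\tilde m\pm\tilde c=\|f\pm g\|^2/(2r)$ is an average of $r$ independent positive semidefinite quadratic forms in uniform signs. Its mean is $m\pm c$ and its variance is at most $2(m\pm c)^2/r$. Thus $\mathbb E\tilde m=m$, and both $\mathbb E|\tilde c-c|$ and $\mathbb E|\tilde m-m|$ are at most $m\sqrt{2/r}\le\eta m/4$. The right side of (15) therefore has expectation at most

$$\mathbb E\Big[\eta\tilde m-\frac{\tilde m}4\,\mathbb I\{\tilde m>4\}\Big]\le4\eta.$$

**Summation.** The regret against $U$ equals $\frac1{2N}\,\mathbb E\sum_{\rm gates}y(U_{ij}-h)$. Sum (15) over the $NT$ gates and add (14). The regret is at most

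$$\gamma\Big(2\eta T+\frac n\eta\ln(24nN^2)\Big)\le10\gamma\sqrt{nT\ln n},$$

where we used $N\le n$ and $24n^3\le n^8$. ∎

### B.3 Proof of Corollary 2

*Upper bound.* Replace the numbers $p_i$ and $1-q_j$ by their ranks $a_i$ and $b_j$ among all distinct such numbers, written with $\ell=\lceil\log_2(2n)\rceil$ bits. Then

$$\mathrm{sgn}(p_i+q_j-1)=1-2\sum_\sigma\mathbb I\{a_i\text{ starts with }\sigma0\}\;\mathbb I\{b_j\text{ starts with }\sigma1\},$$

where $\sigma$ ranges over binary strings of length less than $\ell$. This dyadic decomposition, also used in [7], bounds the max-norm by $2\ell+1$. Now apply Theorem 4.

*Lower bound.* Let $k=\lfloor\sqrt{T/(n\ln n)}\rfloor$, and let $M(x,x')=\mathrm{sgn}(x-x')$ on $\{1,\dots,k\}^2$. Then $M$ is two-sided and $\mathcal U_M\subseteq\mathcal U_{\rm tt}$.

We have $M=I+Z+\dots+Z^{k-1}$, where $Z$ is the signed cyclic shift with $Z^k=-I$. So the singular values of $M$ are $1/\sin\frac{(2l-1)\pi}{2k}$ for $l=1,\dots,k$. Uniform distributions in (1) give

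$$\|M\|_{\max}\ge\sum_{l=1}^k\frac2{(2l-1)\pi}\ge\frac{\ln k}\pi=\Omega(\ln n).$$

Theorem 3 completes the proof. ∎
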